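# Covering symmetric skew-supermodular functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R$ be an integer-valued symmetric skew-supermodular function that differs from 1 on every union of components of a graph $G$. We give a minimax formula for the number of edges that must be added to $G$ to cover $R$, provided that no union of components has total deficiency exactly one. Both assumptions hold whenever $G$ is connected. Under the second assumption, this extends the theorem of Grappe and Szigeti from semi-monotone functions to all skew-supermodular functions. Without it, we determine the optimum up to an additive term $\lceil\mu/2\rceil$, where $\mu$ is the maximum number of disjoint unions violating it.

*Keywords:* Edge-connectivity augmentation; Skew-supermodular functions; Splitting off

## 1. Introduction

Graphs may have parallel edges. Throughout, $G=(V,E)$ is a graph and $R:2^V\to\mathbb Z$ is symmetric, satisfies $R(\emptyset)=0$, and is *skew-supermodular*:
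$$R(X)+R(Y)\le\max\{R(X\cap Y)+R(X\cup Y),\ R(X-Y)+R(Y-X)\}.$$
We study the minimum size $Opt(R,G)$ of a set $N$ of new edges such that
$$d_{G+N}(X)\ge R(X)\quad\text{for all }X\subseteq V.\tag{1}$$

The problem is NP-hard, see the survey [11]. Nutov approximated it within $7/4$ [9] and later within $3/2$ [10]. For covers by hyperedges, see [2,4]. Minimax theorems for graph edges are known for special functions. Frank [5] treated local edge-connectivity requirements, and Benczúr and Frank [1] treated symmetric crossing supermodular functions. Grappe and Szigeti [6] treated semi-monotone functions that never take the value 1, a problem equivalent to those of Ishii and Hagiwara [8] and Ishii [7].

Our aim is to remove semi-monotonicity from the theorem of [6]. A set is *closed* if no edge of $G$ leaves it. We exclude the value 1 only on such sets:
$$R(Z)\ne1\quad\text{for every closed set }Z.\tag{2}$$
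Let $p=R-d_G$, and call $X$ *deficient* if $p(X)>0$. Let $Q(Y)$ be the maximum of $\sum p(X)$ over the subpartitions of $Y$, and let $Q(G)=Q(V)$. Borrowing a word from [5], we call a closed set $Z$ *marginal* if $Q(Z)=1$. Let $\mu$ be the maximum number of disjoint marginal sets.

In [6] the optimum is $\lceil Q(G)/2\rceil$ or one more. General functions need a second lower bound. A *weighted family* consists of disjoint nonempty sets, its *classes*, no two of which are joined by an edge of $G$, with integer weights $w(J)\ge0$. Its *value* is $\sum_J(w(J)+1)$. For a union $I$ of classes, $w(I)$ is the sum of their weights. The family is *full* if
$$p(I)\ge w(I)+1\quad\text{for every union $I$ of classes with }w(I)+d_G(I)>0.$$
A *star* is a full family in which every closed class of weight 0 contains a deficient set. Let $St(G)$ be the maximum value of a star. Stars are a weighted version of the full partitions of [1].

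We prove in Theorem 17 that, if (2) holds and there is no marginal set, then
$$Opt(R,G)=\max\{\lceil Q(G)/2\rceil,\ St(G)\}.\tag{3}$$
In particular, (3) holds for every connected graph and every symmetric skew-supermodular function. Under (2) alone, we prove that
$$\max\{\lceil Q(G)/2\rceil,\ St(G)-\lfloor\mu/2\rfloor\}\le Opt(R,G)\le\max\{\lceil (Q(G)+\mu)/2\rceil,\ St(G)\}.\tag{4}$$

The second term of (3) can be much larger than the first. Let $G$ be edgeless on $n+1$ vertices, fix a vertex $c$, and let $R(X)=R(V-X)=|X|+1$ for $\emptyset\ne X\subseteq V-c$. Then $Q(G)=3n+1$, while the singletons of $V-c$ with weight 1 form a star of value $2n$.

As consequences, we characterize the functions for which $\lceil Q(G)/2\rceil$ is exact on all connected graphs, and we obtain a minimax formula for covering an intersecting supermodular function by undirected edges. One part of [6] is not generalized. Its exceptional case, the configuration, requires a marginal component, and there (4) gives only bounds.

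The proof uses the method of Frank. We add a vertex $s$ and edges from $s$ to $V$, whose ends in $V$ we call *terminals*. Several terminals may lie at one vertex, and $m(X)$ counts those in $X$.

**Theorem 1** (Frank [5])**.** *The minimum number of terminals such that $m(X)\ge p(X)$ for all $X\subseteq V$ is $Q(G)$.*

We then split off as many pairs as possible. If at least four terminals remain, they yield a small star (Sections 3 and 4). We enlarge it, one class at a time, until it accounts for every split edge (Sections 5 and 6). The analysis of the remaining terminals follows an idea of Bernáth and Király [4], and the unsplitting of edges is also used in [3,6].

## 2. Preliminaries

In Sections 2–6 we assume (2) and fix terminals with $m\ge p$. Let $M$ be a set of disjoint pairs of terminals, regarded as new edges, possibly loops. The other terminals are *free*. The *trace* of $X$ is the set of free terminals in $X$, and $f(X)$ is its size. Put $q=p-d_M$ and $h=f-q$.

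We call $M$ a *splitting* if $h\ge0$. A set containing a free terminal is *tight* if $h=0$ and *dangerous* if $h\le1$. A pair of free terminals is *admissible* if adding it to $M$ gives a splitting, that is, if no dangerous set contains it.

Unless stated otherwise, edges and adjacency refer to $G+M$, and $d(X,Y)$ counts the edges between disjoint sets $X$ and $Y$. The standard identities for cut functions show that any two sets satisfy one of
$$q(X)+q(Y)+2d(X-Y,Y-X)\le q(X\cap Y)+q(X\cup Y),\tag{$\cup$}$$
$$q(X)+q(Y)+2d(X\cap Y,V-(X\cup Y))\le q(X-Y)+q(Y-X).\tag{$-$}$$
To *uncross* $X$ and $Y$ is to apply this alternative. For a splitting, $(-)$ implies
$$h(X)+h(Y)\ge 2f(X\cap Y)+2d(X\cap Y,V-(X\cup Y)).\tag{5}$$

The next two lemmas are known, see [5] and [4,9] respectively.

**Lemma 2.** *Let $Y$ be tight for a splitting $M$. If $M'\supseteq M$ is a splitting after contracting $Y$, then it is a splitting.*

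**Proof.** No new pair lies in $Y$. So, for $M'$, we have $h(Y)=0$ and $h\ge0$ on the subsets of $Y$. Uncrossing gives $h(X)\ge h(X\cap Y)+h(X\cup Y)\ge0$ or $h(X)\ge h(X-Y)+h(Y-X)\ge0$. □

To *reduce* is to contract tight sets until every tight set is a single vertex.

**Lemma 3.** *If a splitting has no admissible pair, then $q\le1$.*

**Proof.** Suppose $\max q\ge2$. Choose minimal maximizers $Y$ and $Z\subseteq V-Y$, free terminals $y\in Y$ and $z\in Z$, and a dangerous set $X$ containing both. Since $q(X-Y)\le f(X)-1\le q(X)$ and $q(Y-X)<q(Y)$, the sets $X,Y$ satisfy $(\cup)$. As $q(X\cap Y)\le f(X)-f(X-Y)$, it follows that $f(X-Y)=1$ and that $X\cup Y$ is a maximizer. Uncrossing $X\cup Y$ with $Z$ shows that $Z\cap X$ or $Z-X$ is a maximizer. But the first has one free terminal and the second is a proper subset of $Z$. □

Until the end of Section 6 we assume that
$$\text{no closed set contains exactly one terminal,}\tag{6}$$
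and that a splitting of maximum size leaves $t\ge4$ free terminals. The letter $M$ denotes a maximum splitting, and $\mathcal F=\{X:q(X)=1\}$.

A *fan* is a family of at least two disjoint, pairwise nonadjacent sets, its *leaves*, each with one free terminal, all of whose nonempty unions belong to $\mathcal F$. We use the same letter for a fan and for the union of its leaves.

**Claim 4.**

(4.1) *Every member of $\mathcal F$ contains a free terminal, misses a free terminal, and is left by an edge. Every pair of free terminals is the trace of a member.*

(4.2) *Let $X,Y\in\mathcal F$. Either $X\cap Y,X\cup Y\in\mathcal F$ and $d(X-Y,Y-X)=0$, or $X-Y,Y-X\in\mathcal F$ and $d(X\cap Y,V-(X\cup Y))=0$. The first case holds if one trace contains the other, and the second if the traces are disjoint.*

(4.3) *If we contract the leaves of a fan and then reduce, their images form a fan.*

**Proof.** (4.1) follows from $h\ge0$, symmetry, (2) and Lemma 3. Uncrossing and $q\le1$ give (4.2). A tight set belongs to $\mathcal F$ and has one free terminal. Applying (4.2) to a tight set and a union of leaves that share a leaf gives (4.3). □

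To *unsplit* $e=uv\in M$ is to pass to the splitting $M-e$, whose functions we denote by $q',f',h'$. Tight sets, dangerous sets and admissible pairs then refer to $M-e$, while $\mathcal F$ and traces still refer to $M$.

**Claim 5.**

(5.1) *We have $q'\le2$, and $q'=q$ on the sets not separating $u$ from $v$. No dangerous set contains both $u$ and $v$.*

(5.2) *The sets that contain $u$ and have $q'=2$ do not cover all the free terminals of $M$.*

(5.3) *Let $X_u\ni u$ and $X_v\ni v$ be dangerous sets with a common free terminal $i$, and let an edge join $X_u\cap X_v$ to $V-(X_u\cup X_v)$. Then $X_u\cap X_v$ and $X_u\cup X_v$ belong to $\mathcal F$ and have trace $\{i\}$, and $e$ is the only edge between $X_u-X_v$ and $X_v-X_u$.*

**Proof.** (5.1) is immediate. By (5.1), two sets as in (5.2) violate $(-)$, so such sets are closed under union. The complement of their union has $q'=2$, so it contains a free terminal besides $v$. In (5.3), inequality (5) fails, so $(\cup)$ holds. Both sets have $q'\ge1$, while their intersection and union have $q'\le1$. Hence equality holds throughout. □

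**Claim 6.** *If a component of $G+M$ contains a terminal and at most one free terminal, then it contains an edge of $M$ that is not a bridge.*

**Proof.** Otherwise $M$ joins the components of $G$ inside it into a tree. The only node of this tree, or an end node without a free terminal, violates (6). □

## 3. Maximum splittings

**Lemma 7.** *In a reduced instance, one of the following holds.*

(i) *Some vertex $c$ is adjacent to all the others, and the others are the $t-1$ leaves of a fan.*

(ii) *There is a set $C$, left by no edge and with a single free terminal $z$, such that for every other free terminal $i$ we have $\{i\}\in\mathcal F$, and $C+i$ is the smallest member of $\mathcal F$ with trace $\{z,i\}$.*

**Proof.** By Lemma 2, Claim 4 applies. The free terminals lie at distinct vertices, with which we identify them. By (4.2) there is a smallest member $X_{ij}$ with trace $\{i,j\}$, and disjoint pairs give disjoint sets. Since tight sets are singletons, every triple $(i;j,k)$ has one of two types.

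- Type $\cup$: $X_{ij}\cap X_{ik}=\{i\}\in\mathcal F$, the union is in $\mathcal F$, and the two differences are nonadjacent.
- Type $-$: $\{j\},\{k\}\in\mathcal F$ and $X_{ij}-j=X_{ik}-k$, and every edge leaving the latter set ends in $j$ or $k$.

Suppose that, for some $i$ and $j$, all triples $(i;j,k)$ have type $-$, and that $X_{ij}\ne\{i,j\}$ or $\{i\}\notin\mathcal F$. Then no triple $(i;k,l)$ has type $\cup$. As $t\ge4$, no edge leaves $C=X_{ij}-j$, and (ii) holds. Assume from now on that (ii) fails. In particular, $\{i\}\in\mathcal F$ for all $i$.

We show that $X_{ij}=\{i,j\}$ for all $i,j$. Suppose $B=X_{12}-\{1,2\}\ne\emptyset$. Then some triples $(1;2,k)$ and $(2;1,l)$ have type $\cup$. We can take $k=l$, for otherwise $(2;1,k)$ and $(1;2,l)$ have type $-$ and $B\subseteq X_{2k}\cap X_{1l}=\emptyset$. Thus $X_{1k}$ and $X_{2k}$ miss $B$. If $(k;1,2)$ had type $\cup$, then $\{1,2\}=(X_{1k}\cup X_{2k})\cap X_{12}$ would be in $\mathcal F$. So it has type $-$. The set $C_k=X_{1k}-1=X_{2k}-2$ is adjacent to neither 1 nor 2, and hence no edge leaves it. By (4.1), $C_k\ne\{k\}$.

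We may therefore repeat the argument with $k$ in place of 2. Eventually we obtain a cyclic sequence $k_1,\dots,k_n$ of distinct terminals with $C_{k_{b+1}}+k_b\in\mathcal F$ for all $b$. Add these sets to one another for $b=1,\dots,n$. At each step the new part is left by no edge or has no free terminal, so the union stays in $\mathcal F$ by (4.2). No edge leaves the final union, a contradiction.

If an edge joined a free terminal $i$ to a vertex that is not one, then by (4.2) the union of all the sets $\{i,j\}$ would be in $\mathcal F$, contrary to (4.1). Two disjoint edges $ij$ and $kl$ would violate (4.2) for $\{i,k\}$ and $\{i,l\}$. Every free terminal has a neighbour and $t\ge4$, so one of them, $c$, meets all the edges between distinct free terminals. By (4.2) the others form a fan. Its complement is tight and hence equals $\{c\}$. □

**Lemma 8.** *Some maximum splitting has a fan with $t-1$ leaves.*

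**Proof.** Choose $M$ so that $G+M$ has the fewest components, and reduce. It suffices to exclude (ii). Suppose that (ii) holds, and keep contracted only the vertices of the free terminals $i\ne z$. By Claim 6, the component of $z$ contains a non-bridge $uv\in M$. Unsplit it. By the choice of $M$, no pair $ui$ or $vi$ with $i\ne z$ is admissible.

No tight set contains $v$ and $z$. Indeed, after contracting such a set, every dangerous set containing $v$ and $i$ would have $q'=2$, contrary to (5.2).

Let $X$ be a dangerous set containing $u$ and $i$, and uncross it with $C+i$. Under $(-)$ we would get $q'(C-X)\ge2$, so $C-X$ would be tight and contain $v$ and $z$. Thus $(\cup)$ holds, and $X\cap(C+i)$ is dangerous. The same argument applies to $v$. An edge joins $i$ to $V-(C+i)$, so (5.3) gives a set $Y_i\in\mathcal F$ with trace $\{i\}$ that contains $u$.

Take three such sets $Y_1,Y_2,Y_3$. Their intersection contains $u$ but not $z$, so an edge $ab$ leaves it, say with $b\notin Y_1$. By (4.2), $b\in Y_2\cap Y_3$ and $Y_2-Y_1,Y_3-Y_1\in\mathcal F$. The last two sets have disjoint traces, and both contain $b$ and miss $a$. This contradicts (4.2). □

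## 4. Fans and branches

Let $\Lambda=\{V_2,\dots,V_{t-1}\}$ be a fan with $t-2$ leaves. A *branch* is a set $A$ with one free terminal, disjoint from and nonadjacent to $\Lambda$, such that $A\cup V_j\in\mathcal F$ for all $j$. We denote its free terminal by 1 and the free terminal outside $A\cup\Lambda$ by 0. Every leaf is joined to $V-(A\cup\Lambda)$. So, by (4.2), $A\cup Y\in\mathcal F$ for every nonempty union $Y$ of leaves.

**Lemma 9.** *Every fan with $t-2$ leaves has a branch.*

**Proof.** Contract the leaves and reduce. By (4.3) they grow into a fan of sets $Y_j\supseteq V_j$. In case (i) of Lemma 7, $c$ is not one of these, since leaves are nonadjacent. In case (ii), $z$ is not one of them, since otherwise $C=\{z\}\in\mathcal F$. In both cases the sets $Y_j$ have a branch $A$. For $l\ne j$, (4.2) shows in turn that $V_j\cup Y_l$, then $A\cup V_j\cup Y_l$, and then $A\cup V_j=(A\cup V_j\cup Y_l)\cap(A\cup Y_j)$ belong to $\mathcal F$. □

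**Lemma 10.** *Let $A$ be an inclusionwise minimal branch, and let $Y$ range over the nonempty unions of leaves.*

(10.1) *If $B\subseteq A$ and $B\cup Y\in\mathcal F$ for some $Y$, then $B=\emptyset$ or $B=A$.*

(10.2) *Let $e\in M$ lie inside $A$. Its ends can be named $u,v$, and $A$ can be partitioned into $S\ni u$ and $P\ni v,1$, so that $q(S\cup Y)=q(P\cup Y)=0$ for all $Y$.*

(10.3) *Replacing such an edge $e$ by the pair $\{0,1\}$ gives a maximum splitting in which $S$ is a branch of $\Lambda$.*

**Proof.** For $B\subseteq A$, if $q(B\cup Y)$ is positive for one $Y$, then it does not depend on $Y$. To see this, uncross $B\cup Y$ with $\Lambda$, and then $B\cup\Lambda$ with $A\cup Y'$. Each time the left side of $(-)$ is at least 4 and its right side is at most 3. So $q(B\cup Y')\ge q(B\cup\Lambda)\ge q(B\cup Y)$. The same argument works for $q'$ after unsplitting an edge inside $A$.

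In (10.1), if $1\in B$, then $B$ is a branch. Otherwise (4.2), applied to $B\cup V_2$ and $A\cup V_3$, shows that $A-B$ is a branch. Minimality gives (10.1).

Contract the leaves and the tight set $V-(A\cup\Lambda)$ to vertices $2,\dots,t-1$ and $0$. By (10.1) and symmetry, a member of $\mathcal F$ containing some but not all of these vertices does not split $A$. Unsplit $e=uv$. A dangerous set containing one of these vertices, $i$, and an end of $e$ splits $A$. It therefore has $q=0$ and trace $\{i\}$.

One of the pairs $u2,v2$ is admissible, since otherwise (5.3) gives a member of $\mathcal F$ with trace $\{2\}$ that splits $A$. Say $v2$ is admissible. Suppose $ui$ is admissible too, where $i\in\{0,3\}$. The two pairs cannot both be split off, so some set containing $u,v,2,i$ has $h'\le3$. This set is in $\mathcal F$, has trace $\{2,i\}$ and splits $A$, which is impossible.

Hence there are dangerous sets $S+3$ and $(A-P)+0$, where $S,P\subseteq A$, $u\in S-P$ and $v,1\in P-S$. By symmetry and the first paragraph, $q'(S\cup Y)=q'(P\cup Y)=1$ for all $Y$. The sets $S\cup\Lambda$ and $P\cup\Lambda$ violate $(-)$, so their intersection and union are in $\mathcal F$. By (10.1), $S$ and $P$ partition $A$. This proves (10.2).

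A dangerous set containing 0 and 1 would be in $\mathcal F$ with trace $\{0,1\}$. It would contain $A$, contrary to (5.1). This gives (10.3). □

**Lemma 11.** *Let $L$ be a fan with $t-1$ leaves, let $0$ be the remaining free terminal, and let $e=uv\in M$ have both ends outside $L$. Then one of the following holds.*

(a) *After unsplitting $e$, the free terminal of some leaf forms an admissible pair with $0$, $u$ or $v$.*

(b) *The edge $e$ is a bridge of a component $D$ of $G+M$ that avoids $L$ and $0$. Moreover, for every free terminal $j\ne0$, some member of $\mathcal F$ with trace $\{0,j\}$ avoids $D$.*

**Proof.** Contract the leaves, unsplit $e$, and assume that (a) fails.

Suppose that a tight set $Y$ contains a leaf $j$ and another free terminal. By (5.1) we may assume that its free terminals are $j$ and $u$. Uncrossing it with $L$ gives $q'(Y\cup L)=2$. So $V-(Y\cup L)$ is tight, with free terminals $v$ and $0$. After contracting these two tight sets, every set containing $j$ and $v$ has $h'\ge4-2$. Thus $jv$ is admissible, a contradiction. We may therefore reduce with respect to $M-e$, and $L$ remains a fan as in (4.3).

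Let $X$ be a dangerous set containing 0 and a leaf $j$. Since $f'(X)\le3$, it misses a leaf $i$. Suppose that $X$ and $\{i,j\}$ satisfy $(\cup)$. Then $q'(X+i)\ge q'(X)$, and $i$ is not adjacent to $X$. The edge leaving $i$ now excludes $(-)$ for $X+i$ and $L$, because $q'(X-L)\le f'(X)-1\le q'(X)$. Hence $q'(V-(X\cup L))\ge q'(X)$. If $X$ contains $u$ or $v$, this value is 2, although the set has only one free terminal. Otherwise the set is dangerous and contains $u$ and $v$. Both cases are impossible.

So $X$ and $\{i,j\}$ satisfy $(-)$. Then $X-j$ is tight, so it is the vertex $c$ carrying 0, and $c$ is the only neighbour of $j$. Thus, for every leaf $j$, the only dangerous set containing 0 and $j$ is $\{c,j\}$. By (5.2), $c$ carries neither $u$ nor $v$.

Dangerous sets containing $uj$ or $vj$ therefore miss $c$. By (5.3) we get a member $Z_j+j$ of $\mathcal F$ with trace $\{j\}$, where $Z_j$ consists of two parts joined only by $e$. For $l\ne j$, (4.2) shows that $(Z_j-Z_l)+j$ is tight, so $Z_j\subseteq Z_l$. Hence all the $Z_j$ equal one set $Z$. Again by (4.2), no edge leaves $Z$, and $Z\cup(L-j)\in\mathcal F$ for every $j$. Taking complements gives (b). □

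## 5. Frames

Consider a weighted family with union $W$. For a union $I$ of classes and a class $J$, put
$$r(I)=p(I)-w(I),\qquad \beta(I)=w(I)+d_G(I),$$
$$\delta(J)=m(J)-w(J)-1,\qquad \varepsilon(I)=\sum_{J\subseteq I}(1-\delta(J)).$$
We call $I$ *good* if $r(I)\ge1$, and *bad* if $r(I)\le0<\beta(I)$. The family is full exactly when no union is bad. A class is *thin* if $\delta=0$. We also write $o(I)=d_M(I)+f(I)$, so that $o(I)\ge p(I)$.

We say that $M$ *fits* the family if the edges of $M$ inside $W$ form a forest on the classes, with no edge inside a class, and $o(I)=w(I)+1$ for every tree $I$ of this forest. The value of the family is then the number of edges of $M$ and free terminals that meet $W$.

A tree is *open* if it contains a free terminal and *hidden* otherwise. Deleting an edge divides a tree into two *sides*. A *frame* is a full family together with a maximum splitting that fits it with $t-1$ open trees.

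**Claim 12.** *Let $M$ fit a full family.*

(12.1) *Every class has $\delta\ge0$. Every tree has $\varepsilon=1$ and so contains a thin class. Every thin class has $\beta\ge1$.*

(12.2) *The function $o-w$ takes the values 1 and 2 on the two sides of a tree edge.*

(12.3) *An open tree has exactly one free terminal. The open trees, if there are at least two, form a fan.*

**Proof.** Every class or side $I$ has $o(I)\ge w(I)+1$, since it is good or has $w(I)=0<o(I)$. This gives $\delta\ge0$ and (12.2). A tree $I$ with $n$ classes has $m(I)=2(n-1)+w(I)+1$, so $\varepsilon(I)=1$. A thin class of weight 0 is not closed, by (6). Finally, a union $I$ of $k\ge1$ trees is good, so $1\ge q(I)\ge1-k+f(I)$. □

**Lemma 13.** *A frame exists.*

**Proof.** Take the fan $V_1,\dots,V_{t-1}$ of Lemma 8. Then $V_1$ is a branch of the other leaves. Repeated use of (10.3) gives a branch $A$ spanning no split edge, and changes no edge that meets the other leaves. By (6), some edge leaves $A$. Hence (4.2), applied to $A\cup V_2$ and $A\cup V_3$, gives $A\in\mathcal F$, and $A$ can replace $V_1$. Treat every leaf in this way. The leaves, with weights $d_M(V_i)$, then form a frame. □

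The next lemma constructs a new class. We prove in Section 6 that the resulting family is full.

**Lemma 14.** *Suppose that some maximum splitting fits a full family $\mathcal X$ with $t-2$ open trees. Then one such splitting $M$, with fan $\Lambda$ of open trees, also fits a weighted family $\mathcal X'$ of larger value with the following properties.*

(14.1) *One class $K$ is new, and the others are classes of $\mathcal X$ with their weights. The class $K$ has $\delta(K)\ge0$ and contains a free terminal. Its tree $U$ is disjoint from $\Lambda$. The other trees are trees of $\mathcal X$ and include the leaves of $\Lambda$.*

(14.2) *$U\cup Y\in\mathcal F$ for every nonempty union $Y$ of leaves of $\Lambda$.*

(14.3) *For every side $\Sigma$ in $U$, the set $\Sigma\cup\Lambda$ is good and $r(\Sigma)\le2$.*

**Proof.** Using Lemma 9, choose $M$ and a branch $A$ of $\Lambda$ with $|A|$ minimum. The terminals 0 and 1 lie outside $W$. So, by (10.3), every edge of $M$ inside $A$ meets $W$.

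*Step 1: The set $U$.* For $Y\subseteq(A\cup W)-\Lambda$, let $\varphi(Y)=q(Y\cup\Lambda)\le1$. At least two edges join $\Lambda$ to $V-(A\cup W)$, and 1 is the only free terminal in $(A\cup W)-\Lambda$. Whenever $\varphi(Y)+\varphi(Y')\ge-2$, this excludes $(-)$, and we get
$$\varphi(Y\cap Y')+\varphi(Y\cup Y')\ge\varphi(Y)+\varphi(Y')+2d(Y-Y',Y'-Y).\tag{7}$$
Taking $Y'=A$ and using (10.1), we obtain
$$\varphi(Y)\le0\quad\text{if $Y$ meets $A$ but does not contain it.}\tag{8}$$
These two facts imply:

$(*)$ If $Y\supseteq A$ has $\varphi(Y)=1$, and $B\subseteq W$ meets $A$ and has $\varphi(B)\ge0$, then $\varphi(Y\cup B)=1$ and $d(Y-B,B-Y)=0$.

For a hidden tree or one of its sides $B$, put $\psi(B)=w(B)+1-o(B)$. Fullness gives $\varphi(B)\ge\psi(B)$. Trees have $\psi=0$, and the two sides of an edge have $\psi=0$ and $\psi=-1$.

Let $U$ be the union of $A$ and the hidden trees meeting $A$. By $(*)$, $\varphi(U)=1$. This argument uses (7) only when $\varphi(Y)+\varphi(Y')\ge1$, and for that one leaf suffices in place of $\Lambda$. Hence (14.2) holds. By (7), $U$ is nonadjacent to every other hidden tree. It is also nonadjacent to $\Lambda$.

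*Step 2: For every $g\in M$ inside $U$ there is a hidden tree or side $B_g\subseteq U$ that contains exactly one end of $g$ and satisfies*
$$\varphi(U-B_g)\ge-\psi(B_g).\tag{9}$$

First let $g$ not lie inside $A$. By $(*)$ it is an edge of a hidden tree $I$. Let $B',B''$ be its sides, with $\psi(B')=0$. Suppose that $A$ meets both. By $(*)$, $\varphi(A\cup B')=1$ and $d(A-B',B'-A)=0$. By (7) and (8) for $A\cup B'$ and $B''$, we have $d(B',B''-A)=0$. So $g$ lies inside $A$, a contradiction.

Let $B_g$ be the side that $A$ misses. The union of $A$ and the trees of $U$ other than $I$ has $\varphi=1$. Adding $I-B_g$ to it gives (9), by (7) and (8).

Now let $g=uv$ lie inside $A$, with $S,P$ as in (10.2). Then
$$\varphi(Z)\le-1\quad\text{if $Z$ contains $v$ but neither $u$ nor $1$,}\tag{10}$$
since otherwise (7) gives $\varphi(Z\cup S)=1$, contrary to (8). So if $v\in W$, then $g$ is a tree edge and the side of $v$ has $\psi=-1$. In any case $u$ lies in a hidden tree $I$. Let $B_g$ be the side of $u$ if $v\in W$, and let $B_g=I$ otherwise. Then $\psi(B_g)=0$.

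By (7), $\varphi(B_g\cap P)=\varphi(B_g\cup P)=1$, so $A\cap B_g=S$ by (8). Add to $P$ the trees of $U$ other than $I$, one at a time, and then $I-B_g$ if it is nonempty. By (7), (8) and (10), $\varphi$ stays nonnegative. This proves (9).

Applying (7) to $B_g$ and $U-B_g$ shows that $g$ is the only edge of $G+M$ between these two sets.

*Step 3: The class $K$.* Call the class of $B_g$ that meets $g$ the *tail* of $g$. We claim that distinct edges $g,g'$ have distinct tails. Otherwise $g'$ lies inside $B_g$, $g$ lies inside $B_{g'}$, and $B_g\cup B_{g'}$ is a tree meeting $A$. If one of the edges is not inside $A$, then neither is, and $A$ misses this tree. So $g=uv$ and $g'=u'v'$ lie inside $A$, with partitions $S,P$ and $S',P'$, where $v\in S'$ and $v'\in S$. The set $S'\cup P$ misses $v'$. Thus (7) and (8) give $\varphi(S'\cap P)\ge0$, contrary to (10).

Let $K=U-\bigcup_gB_g$. It contains the terminal 1. By counting, every class of every $B_g$ is the tail of exactly one edge, and following these edges leads to $K$. So the edges of $M$ inside $U$ form a tree on $K$ and the classes in $U-K$. The sides of $g$ in this tree are $B_g$ and $U-B_g$.

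Let $\mathcal X'$ consist of $K$ and the classes disjoint from it. By Steps 1 and 2, no edge of $G$ joins two of them. Put $w(K)=d_M(U)-w(U-K)$. If $k$ edges of $M$ join $K$ to $V-U$, then
$$w(K)=k-\sum\psi(B_g)\ge0,\qquad\delta(K)=\sum(1+\psi(B_g))\ge0,$$
where the sums run over the tree edges at $K$. Thus $M$ fits $\mathcal X'$. The value has grown, because the new union contains $W$ and the terminal 1.

Finally, $B_g\cup\Lambda$ is good by the fullness of $\mathcal X$, and (9) gives
$$r((U-B_g)\cup\Lambda)=\varphi(U-B_g)+1+\psi(B_g)\ge1.$$
Both sides of $g$ have $r\le o-w\le2$. □

## 6. The obstacle to complete splitting off

For disjoint unions of classes, write $\Delta(\Sigma\mid I)=r(I\cup\Sigma)-r(I)$. Let $I,\Sigma,\Sigma'$ be disjoint, with $I\cup\Sigma$ and $I\cup\Sigma'$ good. Uncrossing these two sets for $p$ and $G$ gives
$$\Delta(\Sigma\mid I\cup\Sigma')\ge\Delta(\Sigma\mid I)\quad\text{if}\quad r(\Sigma)+r(\Sigma')<2+2\beta(I).\tag{11}$$

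**Lemma 15.** *The family $\mathcal X'$ of Lemma 14 is full.*

**Proof.** Let $W$ now be the union of $\mathcal X'$. Every bad union contains $K$. As $\delta\ge0$, the proof of (12.1) applies to $\mathcal X'$. We use two remarks repeatedly.

- A class has $r\le1+\delta$. So the condition in (11) holds for two classes $J,J'$ if $\beta(I)>0$ and $I$ contains at least $\delta(J)+\delta(J')$ thin classes.
- If $J,J'$ are distinct classes of a union $I$, then $I-J-J'$ contains at least $\varepsilon(I)-2+\delta(J)+\delta(J')$ thin classes.

*Step 1: The set $\Omega_0=U\cup\Lambda$ contains no bad union.* By (14.2), $r(\Omega_0)=1$. We first show that $\Omega_0-J$ is good for every class $J\subseteq\Omega_0$.

Let $H$ be the tree of $J$ and let $I=\Omega_0-H$. Then $r(I)=1$ and $\beta(I)\ge2$. Every side $\Sigma$ in $H$ has $r(\Sigma)\le2$ and $\Delta(\Sigma\mid I)\ge0$. For $H=U$ this is (14.3). Otherwise it follows from (12.2) and from (11), which gives $\Delta(\Sigma\mid I)\ge\Delta(\Sigma\mid I-U)\ge0$. The set $H-J$ is a disjoint union of sides. By (11) and induction, adding them to $I$ never decreases $r$. So $\Omega_0-J$ is good.

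Now let $I$ be a maximal bad union in $\Omega_0$. Choose a class $J\subseteq\Omega_0-I$, thin if possible. Then $\Delta(J\mid I)\ge1$. Add the other classes to $I$, the thin ones first. Since $\varepsilon(\Omega_0)=t-1\ge3$, (11) applies at every step. Hence $\Delta(J\mid\Omega_0-J)\ge1$, a contradiction.

*Step 2: If $K$ is thin, then $K\cup X$ is good for every thin class $X$ of a hidden tree.* Unsplit an edge $e=uv$ with $u\in X$. On unions of $K$, $X$ and leaves of $\Lambda$ we have $q'=r$. So $K$ and $X$ are tight, and by (2) each is left by an edge of $G+M-e$. For a nonempty union $Y$ of leaves, uncrossing $K\cup Y$ with $X\cup Y$ gives $q'(K\cup X\cup Y)\ge1$.

Suppose $q'(K\cup X)\le0$. Put $Y_l=K\cup X\cup V_l$ for $l=2,3$. These two sets violate $(-)$, so $q'(Y_2)=q'(Y_3)=1$ and $q'(Y_2\cup Y_3)=2$. Contract $K,X,V_2,V_3$, and suppose that a dangerous set $Z$ contains 1 and $u$. By (5), $Z$ and $Y_2\cup Y_3$ satisfy $(\cup)$, so their intersection is dangerous. But it is one of $K\cup X$, $Y_2$, $Y_3$ and $Y_2\cup Y_3$, which all have $h'\ge2$.

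Hence replacing $e$ by the pair $\{1,u\}$ gives a maximum splitting $M^*$ of the uncontracted instance. Let $A^*$ be a minimal branch of $\Lambda$ for $M^*$. Apply (4.2) to $A^*\cup\Lambda$ and $K\cup X\cup\Lambda$, and use (10.1). We find that $A^*$ is disjoint from $K\cup X$ and nonadjacent to it in $G+M^*$. The free terminal of $A^*$ is 0 or $v$, and in both cases we uncross for $q'$.

If $0\in A^*$, then the sets $A^*\cup\Lambda$ and $K\cup\Lambda$ give $A^*\cup K\cup\Lambda\in\mathcal F$. This set contains every free terminal of $M$, contrary to (4.1).

If $v\in A^*$, then the sets $A^*\cup V_l$ and $X\cup V_l$ give $A^*\cup X\cup V_l\in\mathcal F$ for $l=2,3$. These members have disjoint traces, so no edge leaves $A^*\cup X$. An edge of $G+M-e$ leaving $X$ must then end in $A^*$, a contradiction.

*Step 3: A bad union with $\varepsilon\ge2$.* Let $X_1,\dots,X_a$ be the thin classes of the hidden trees. Put $\Omega_i=\Omega_{i-1}\cup X_i$ for $1\le i\le a$, and $\Omega_{a+1}=W$. Suppose that some $\Omega_i$ contains a bad union. Let $\Omega$ be the first one, and let $I$ be a maximal bad union in $\Omega$. By Step 1, $\Omega\ne\Omega_0$.

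As $q\le1$, we have $r(\Omega_i)\le1+i$ and $\varepsilon(\Omega_i)=t-1+i$ for $i\le a$. The same holds for $W$, with the number of hidden trees in place of $i$. Thus $\varepsilon(\Omega)\ge3$ and $r(\Omega)\le\varepsilon(\Omega)-2$.

We claim that $\varepsilon(I)\ge2$. Let $L$ be the union of the thin classes in $\Omega$. The claim is clear if $L\subseteq I$. Otherwise, by maximality and (11), $r(I\cup L)$ is at least the number of classes in $L-I$.

Next, let $I\cup L\subseteq I'\subseteq\Omega$ and let $J$ be a class in $\Omega-I'$. Take a union $L_J\subseteq L-K$ of $\delta(J)$ thin classes. Then $L_J\cup J$ is good and $r(L_J)\le\delta(J)$. Enlarge $L_J$ to $I'$, adding the thin classes first but keeping $K$ for last. Since $I'$ is good and $\varepsilon(\Omega)\ge3$, (11) applies at every step, and so $\Delta(J\mid I')\ge1-\delta(J)$. Adding the classes of $\Omega-(I\cup L)$ one by one now gives $r(\Omega)\ge\varepsilon(\Omega)-\varepsilon(I)$. The claim follows.

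*Step 4: The union $I$ is good.* Let $J_0=X_i$ if $\Omega=\Omega_i$ with $i\le a$, and let $J_0=K$ otherwise. Then $J_0\subseteq I$, and $I-J_0$ contains no bad union. Choose a union $L_0\subseteq I-J_0$ of $\max\{\delta(J_0),1\}$ thin classes, and let $X$ be one of them.

The union $L_0\cup J_0$ is good. In the first case it consists of two thin classes, and we use Step 2 or the fullness of $\mathcal X$. In the second case it lies in $\Omega_a$.

Let $B$ grow from $X$ to $X\cup(I-L_0-J_0)$, one class at a time, the thin ones first. We show that
$$r(B\cup L_0\cup J_0)\ge r(B)\ge1$$
throughout. This holds at the start, as $r(X)=1$. Let $J$ be the next class. Apply (11), adding to $B$ the classes of $L_0-X$ and then $J_0$. There are enough thin classes, by the choice of $L_0$ if $J$ is thin, and by $\varepsilon(I)\ge2$ otherwise. We get $\Delta(J\mid B\cup L_0\cup J_0)\ge\Delta(J\mid B)$, which preserves the inequality. At the end $r(I)\ge1$, a contradiction. □

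**Theorem 16.** *Assume (2) and (6). If a maximum splitting $M$ leaves $t\ge4$ free terminals, then there is a full family of value $|M|+t-1$ each of whose classes contains a terminal.*

**Proof.** By Lemma 13, we can choose a frame of maximum value and, subject to this, with $G+M$ having the fewest components. It suffices to show that every edge of $M$ meets $W$. Suppose that $e$ does not, and apply Lemma 11 to the fan of open trees.

Case (a) cannot hold for any edge that misses $W$. Indeed, the new splitting would fit the family with $t-2$ open trees, and Lemmas 14 and 15 would give a frame of larger value.

So (b) holds for $e$. By Claim 6, $D$ contains a non-bridge $e'=u'v'$ of $M$. Case (a) holds for $e'$, so $e'$ meets $W$. By (b), no pair $0j$ is admissible after unsplitting $e'$. We may thus assume that $M'=M-e'+jv'$ is a maximum splitting, where $j$ is the free terminal of an open tree. The graph $G+M'$ has fewer components than $G+M$.

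Consider a component $I$ of the graph that $M'$ forms on the classes. If $\beta(I)>0$, then $I$ is good. Otherwise $I$ is the side of $e'$ containing the free terminal $u'$. In both cases $o(I)\ge w(I)+1$. So the number of split edges and free terminals meeting $W$ is at least the value of the family. This number has not increased, and hence equality holds everywhere. Therefore $M'$ fits the family and $u'\in W$. By (12.3) we have a frame, contrary to the choice of $M$. □

## 7. Augmentation

**Theorem 17.** *Let $G$ be a graph and let $R$ be an integer-valued symmetric skew-supermodular function satisfying $R(\emptyset)=0$ and (2). Then (4) holds. In particular, if there is no marginal set, then*
$$Opt(R,G)=\max\{\lceil Q(G)/2\rceil,\ St(G)\}.$$

If $G$ is connected, then (2) is trivial, and $\mu=0$ because the complement of a deficient set is deficient. If $\mu=1$, then the bounds in (4) still coincide unless $Q(G)$ is even and $St(G)\le Q(G)/2$. We prove the two bounds separately.

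**Lemma 18.** $Opt(R,G)\ge\max\{\lceil Q(G)/2\rceil,\ St(G)-\lfloor\mu/2\rfloor\}$.

**Proof.** Let $N$ satisfy (1). Every set $Y$ contains at least $Q(Y)$ ends of edges of $N$. This gives the first bound.

Fix a star, and let $I$ be a component, with $n$ classes, of the graph that $N$ forms on the classes. If $w(I)+d_G(I)>0$, then at least $n-1+p(I)\ge n+w(I)$ edges of $N$ meet $I$. Otherwise every class of $I$ is closed, has weight 0 and has $Q\ge1$. If $\mu_I$ of them are marginal, then $I$ contains at least $2n-\mu_I$ ends, so it meets at least $n-\lfloor\mu_I/2\rfloor$ edges. No edge meets two components, and we sum over $I$. □

**Lemma 19.** $Opt(R,G)\le\max\{\lceil(Q(G)+\mu)/2\rceil,\ St(G)\}$.

**Proof.** Take $Q(G)$ terminals as in Theorem 1, and a subpartition $\mathcal Y$ into deficient sets that attains $Q(G)$. Its members are tight and contain all the terminals. Contract them.

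A component of the contracted graph with exactly one terminal corresponds to a marginal set, so there are at most $\mu$ such components. Each contains one member $Y$ of $\mathcal Y$, with $p(Y)=1$. By (2) it also contains another vertex, where we put a new terminal. The members of $\mathcal Y$ remain tight, and the contracted instance satisfies (2) and (6).

Let $M$ be a maximum splitting of this instance, with $t$ free terminals. By Lemmas 2 and 3, $M$ is a splitting in $G$ with $q\le1$. Every set with $q=1$ separates two free terminals. So $M$, together with a path through the free terminals, satisfies (1).

If $t\le3$, this uses at most $|M|+\lceil t/2\rceil\le\lceil(Q(G)+\mu)/2\rceil$ edges. If $t\ge4$, it uses $|M|+t-1$ edges, and Theorem 16 gives a full family of this value. Each closed class contains a terminal and hence a member of $\mathcal Y$. So the family is a star. □

A *claw* of $R$ consists of three disjoint sets $X_i$ with $R(X_i)\ge2$ such that $R(\bigcup_{i\in I}X_i)-1=\sum_{i\in I}(R(X_i)-1)$ for every nonempty $I\subseteq\{1,2,3\}$.

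**Corollary 20.** *If $R$ has no claw and (2) holds, then $Opt(R,G)\le\lceil(Q(G)+\mu)/2\rceil$. Moreover, $Opt(R,G)=\lceil Q(G)/2\rceil$ for all connected graphs $G$ on $V$ if and only if $R$ has no claw.*

**Proof.** Any three leaves of a fan form a claw. So if there is no claw, Lemma 8 gives $t\le3$ in the previous proof.

Conversely, given a claw, let $X_0$ be the rest of $V$. Put a $(\max R)$-edge-connected graph on each of $X_0,\dots,X_3$, and join $X_i$ to $X_0$ by $R(X_i)-1$ edges for $i=1,2,3$. The deficient sets are the proper nonempty unions of the four parts, each with $p=1$. Thus $Q(G)=4$ and $Opt(R,G)=3$. □

Local edge-connectivity requirements have no claw, since they satisfy $R(X\cup Y)\le\max\{R(X),R(Y)\}$. Even-valued functions have none either. In a claw of a semi-monotone function, the set $X_1\cup X_2$ would have a larger value than both $X_1$ and $X_3$, which the definition in [6] forbids. This explains why stars do not occur in [5] or [6].

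**Corollary 21.** *Let $c\in V$, and let $g$ be an integer-valued function on the nonempty subsets of $V-c$ that is supermodular on intersecting pairs. Put $g(V-X)=g(X)$ and $g(\emptyset)=g(V)=0$. The minimum size of an edge set $N$ with $d_N\ge g$ is the larger of the following two numbers:*

- *the maximum of $\lceil\frac12\sum g(X)\rceil$ over the subpartitions of $V$;*
- *the maximum of $\sum(w_i+1)$ over the subpartitions $\{X_i\}$ of $V-c$ and integers $w_i\ge0$ such that $g(\bigcup_{i\in I}X_i)\ge1+\sum_{i\in I}w_i$ for all nonempty $I$.*

**Proof.** Let $G$ join $c$ to every other vertex, and let $R=g+d_G$. Since $d_G$ is modular on the subsets of $V-c$, the function $R$ is skew-supermodular on these sets, and hence everywhere by symmetry. Apply Theorem 17. A star with a class containing $c$ has no other class, so its value is at most $Q(G)/2$. □

Symmetric crossing supermodular functions, the subject of [1], satisfy the assumption of Corollary 21 for every choice of $c$.
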